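# On the Shape of the Set of Routing Configurations for the RWA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongest column generation formulations reviewed by Jaumard, Meyer and Thiongane for the Routing and Wavelength Assignment (RWA) problem use routing configurations. These are the vectors that count, for each source-destination pair, the connections carried by one wavelength. We ask which sets of vectors are, up to a translation, the maximal configurations of a network. For asymmetrical traffic on arbitrary directed networks, every nonempty finite antichain is. For symmetrical traffic and two pairs, the answer is exactly the staircases whose steps have width 1 or 2 and height 1 or 2. For three or more symmetrical pairs, we give a necessary condition and a different sufficient one. With two symmetrical pairs, we deduce that the auxiliary problem is APX-hard and that the integrality gap can be proportional to the number of links. Finally, for $k$ pairs and $W$ wavelengths, the largest factor gained by bounding the columns by the demand is $1+(k-1)/W$ (as a supremum) on directed networks and $\Theta(1+\sqrt{k/W})$ for symmetrical traffic.

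**Key Words:** RWA problem; column generation; routing configuration; integer two-commodity flow; integrality gap.

## 1 Introduction

Column generation formulations of the RWA problem describe a solution one wavelength at a time. A column is a set of disjoint paths for Ramaswami and Sivarajan [1]. For Lee, Lee and Park [2], it is an *independent routing configuration*, which only records how many paths join each pair. Jaumard, Meyer and Thiongane [3] compared these formulations and showed that maximal configurations suffice. They also gave two examples on one directed network with two pairs. In the first, bounding the columns by the demand improves the linear programming (LP) bound by a factor $5/4$. In the second, the improved bound exceeds the optimum by $1/2$. No gap remains on the sixteen instances of their table, most of which have symmetrical traffic.

The master problem sees the network only through its set of configurations. We therefore ask what this set can look like. In particular, does symmetrical traffic force some form of convexity, which would explain small gaps?

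For two symmetrical pairs, the configurations are the feasible demands of an undirected integer two-commodity flow. In the fractional case these demands form a polygon described by cuts (Hu [4]), and the description extends to integer flows under a parity condition (Rothschild and Whinston [5]). In general, membership is NP-complete (Even, Itai and Shamir [6]), even in planar networks (Naves [7]). Hardness does not say which sets occur. The closest structural result we know is due to Sadli and Sebő [8]: if paths may join any two terminals, the vectors that count path ends form a jump system. A realization question for a different model, single-source unsplittable flow, is studied in [9]. We know of no characterization for prescribed pairs.

Our main result (Proposition 5) gives one for two symmetrical pairs, up to a translation. Consecutive maximal configurations differ by $(1,-1)$, $(1,-2)$, $(2,-1)$ or $(2,-2)$, and every finite sequence of these four steps occurs. There is thus a local law, which directed networks do not obey, but there is no convexity.

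Section 2 fixes the notation, and Section 3 proves the local law. Section 4 builds an undirected network that encodes the vertex covers of a graph. The characterizations follow in Section 5. Section 6 measures the distance between the LP bounds and the optimum, and Section 7 lists what remains open.

## 2 Statement of the realization problem

Consider a network $G$ with $m$ links and $k\ge2$ source-destination pairs $(s_i,t_i)$, where $s_i\ne t_i$. These nodes are the *terminals*. All paths are elementary.

With *asymmetrical* traffic, $G$ is an arbitrary directed multigraph, as in [3, Section 2]. With *symmetrical* traffic, a connection occupies both directions of each link on its route [3, Section 9]. We then regard $G$ as an undirected multigraph.

We write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, $|a|$ for the sum of the components of $a$, and $a^+$ for its positive part.

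A vector $a\in\mathbb N^k$ is a *configuration* if there is a *routing* of $a$, that is, a family of link-disjoint paths of which $a_i$ go from $s_i$ to $t_i$. Let $\mathcal C$ be the set of configurations, denoted by $\mathcal C_{\rm RL}$ in [3]. Let $\kappa_i=\max\{a_i:a\in\mathcal C\}$ be the connectivity of pair $i$. The *shape* of the network is

$$D=\{x\in\mathbb N^k:(\kappa-x)^+\in\mathcal C\}.$$

The maximal configurations are the vectors $\kappa-x$ with $x$ minimal in $D$. Knowing $D$ is therefore the same as knowing the maximal configurations up to a translation.

Every shape is *admissible*: it is closed upwards and contains, for each $i$, a vector with $x_i=0$. The realization problem asks which admissible sets are shapes.

Given $W$ wavelengths and integer demands $T_i\ge1$, let $z^*$ be the largest number of connections that can be accepted. Consider the linear program

$$\max\Big\{|y| \;:\; 0\le y\le T,\quad y\le\sum_{a}w_a\,a,\quad \sum_a w_a\le W,\quad w\ge0\Big\}.\tag{1}$$

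Let $z_{\rm RL}$ be its value when $a$ ranges over $\mathcal C$. Let $z_{\rm IRC}$ be its value when the columns must also satisfy the *cardinality constraints* $a\le T$. By [3, Proposition 6], $z_{\rm IRC}$ is the bound of the formulations IRC and MAX_IRC, while $z_{\rm RL}$ is the bound of their relaxed versions and of MAX_IS. Clearly $z^*\le z_{\rm IRC}\le z_{\rm RL}$.

## 3 An exchange property for symmetrical traffic

The following observation is elementary. It is akin to the results of Okamura [10] and Mader [11] on paths whose deletion lowers the edge-connectivity by at most two.

**Proposition 1** *With symmetrical traffic, if $a\in\mathcal C$ and $a_i<\kappa_i$, then $(a+e_i-2\sum_{j\ne i}e_j)^+\in\mathcal C$. Hence the shape satisfies*

$$x\in D,\ x_i>0\quad\Longrightarrow\quad x-e_i+2\sum_{j\ne i}e_j\in D.\tag{2}$$

**Proof.** Take a routing of $a$, and let $H_j$ be the set of links used by pair $j$. Orient the paths of pair $i$ from $s_i$ to $t_i$. Call a walk *residual* for pair $i$ if it uses links of $H_i$ only against their orientation. Since $a_i<\kappa_i$, there is a residual path $R$ from $s_i$ to $t_i$.

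Follow $R$ up to its first link that belongs to some $H_j$ with $j\ne i$. Let $Q$ be the path of pair $j$ containing this link, and let $Q'$ be the one containing the last link of $R$ in $H_j$. The subgraph $Q\cup Q'$ is connected. We can thus replace the part of $R$ from the first of these links to the last by a walk in $Q\cup Q'$. The rest of $R$ avoids $H_j$, and we treat it in the same way.

The result is a residual walk that uses links from at most two paths of each other pair. Delete these paths and augment the flow of pair $i$. □

**Example 1** *The loss in Proposition 1 cannot be reduced. For $j=2,\dots,k$, take a cycle $(s_j,u_j,t_j,v_j)$. Add the links $s_1u_2$ and $v_kt_1$, and the links $v_ju_{j+1}$ for $2\le j<k$. Then $(0,2,\dots,2)\in\mathcal C$ and $\kappa_1=1$. For every $j\ge2$, a path from $s_1$ to $t_1$ uses both links at $s_j$ or both links at $t_j$, and so forces $a_j=0$.*

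## 4 Vertex cover modeling

Let $\Gamma$ be a simple graph without isolated vertices, in which each vertex has a color in $\{1,\dots,k\}$. Adjacent vertices may have the same color. For $U\subseteq V(\Gamma)$, let $\chi(U)\in\mathbb N^k$ count the vertices of $U$ of each color. Fix a map $\varphi$ on the colors with $\varphi(i)\ne i$ for all $i$, and define

$$Lg=\sum_{i=1}^k g_i\,(2e_{\varphi(i)}-e_i),\qquad g\in\mathbb N^k .$$

We build an undirected network $G(\Gamma)$ whose configurations reflect the vertex covers of $\Gamma$. Forcing a routing by many short auxiliary connections is an idea found in [6]. The additional difficulty here is that we must control every routing, including those that leave terminals unsaturated and use them as transit nodes.

### 4.1 The ladder network

Start with $2k$ distinct terminals. A *cell of color $i$* consists of two new nodes: a *source port* $\sigma$ linked to $s_i$, and a *sink port* $\tau$ linked to $t_i$.

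Let $uv$ be an edge of $\Gamma$, where $u$ has color $i$ and $v$ has color $j$. A *ladder* for $uv$ has six cells $(\sigma_1,\tau_1),\dots,(\sigma_6,\tau_6)$ and five *rungs* $p_hq_h$, linked as in Figure 1.

```
color   i        φ(i)       i         j        φ(j)       j
        σ1 - p1 - σ2 - p2 - σ3 - p3 - σ4 - p4 - σ5 - p5 - σ6
             |         |         |         |         |
        τ1 - q1 - τ2 - q2 - τ3 - q3 - τ4 - q4 - τ5 - q5 - τ6
```

Figure 1: A ladder (the links from the ports to the terminals are not drawn)

Cells 1, 2, 3 form a *half-ladder* of $u$, and cells 6, 5, 4 form a half-ladder of $v$. The two halves are mirror images. When discussing one half, we number its cells and rungs from its outer end.

The network contains three ladders for each edge of $\Gamma$. A vertex $u$ thus has $n_u=3\deg(u)$ half-ladders. List them in any order, and let $(\sigma^1,\tau^1),\dots,(\sigma^{n_u},\tau^{n_u})$ be their first cells. Add the links $\tau^h\sigma^{h+1}$ for $1\le h<n_u$, called the *ties* of $u$.

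This completes $G(\Gamma)$. It has $O(|E(\Gamma)|)$ links, and all nodes other than the terminals have degree at most 3. Let $d_i$ be the number of cells of color $i$.

### 4.2 Configurations of the ladder network

**Proposition 2** *In the network $G(\Gamma)$:*

*(a) for every vertex cover $U$ of $\Gamma$, we have $d-\chi(U)\in\mathcal C$;*

*(b) from any routing of a vector $a$, one can compute in polynomial time a vertex cover $U$ and a vector $g\in\mathbb N^k$ such that*

$$d-a\ \ge\ \chi(U)+Lg.\tag{3}$$

**Proof.** (a) For each $u\in U$, route one path along each of its $n_u-1$ ties. Now consider a ladder for $uv$, named so that $v\in U$. For $h=2,\dots,5$, route one path along $\sigma_hp_hq_h\tau_h$. Do the same for $h=1$ if $u\notin U$. These paths are link-disjoint. There is one for each cell, except that one is lost for each vertex of $U$.

(b) Cut the paths of the routing into *segments* at every terminal they visit. A node of degree at most 3 that is not a terminal lies on at most one segment.

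Call a port *active* if its link to a terminal is the first or last link of a path of the routing, and *idle* otherwise. There are exactly $2(d_i-a_i)$ idle ports of color $i$. A segment containing two active ports is an entire path, so:

(∗) *two active ports on the same segment are a source port and a sink port of the same color.*

A half-ladder is *regular* if all four ports of its cells 1 and 3 are active and at least one port of its cell 2 is active. Let $U$ be the set of vertices having at least two irregular half-ladders.

*Step 1. In a regular half-ladder, some segment has interior $\sigma_2p_1q_1\tau_2$ or $\sigma_2p_2q_2\tau_2$.*

Take the segment of an active port of cell 2. Since $\varphi(i)\ne i$, property (∗) shows that it avoids the four ports of cells 1 and 3. Its interior is therefore confined to the cycle $p_1\sigma_2p_2q_2\tau_2q_1$. The only ports on this cycle are $\sigma_2$ and $\tau_2$, so the segment joins them along one side of the cycle. We say that cell 2 *uses* rung 1 or rung 2.

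*Step 2. If $u\notin U$, then in every regular half-ladder of $u$, cell 2 uses rung 2 and some segment has interior $\sigma_1p_1q_1\tau_1$.*

Suppose that the half-ladders $1,\dots,h$ of $u$ are regular, and argue by induction on $h$. The segment of the active port $\sigma^h$ uses no tie at $\sigma^h$. Indeed, there is no such tie if $h=1$, and otherwise $\tau^{h-1}$ lies on a different segment by induction. The segment therefore continues to $p_1$, and Step 1 shows that cell 2 uses rung 2. Since $\sigma_2$ and $\tau_2$ are taken, the segment goes on to $q_1$ and then to $\tau^h$. This port is active, so the segment ends with its terminal link.

The same induction applies from the other end of the list, starting at $\tau^{n_u}$. As $u$ has at most one irregular half-ladder, the two inductions reach all the regular ones.

*Step 3. The set $U$ is a vertex cover.*

Suppose that $uv$ is an edge with $u,v\notin U$. One of its three ladders has two regular halves. In the numbering of Figure 1, cells 2 and 5 use rungs 2 and 4 by Step 2. The segments of the active ports $\sigma_3$ and $\sigma_4$ must then both contain $p_3$. They are thus the same segment, which contradicts (∗) because both ports are source ports.

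*Step 4. Inequality (3) holds.*

Choose two irregular half-ladders for each vertex of $U$. If the vertex has color $i$, each of them contains an idle port of color $i$ or two idle ports of color $\varphi(i)$. Among the $2\chi_i(U)$ half-ladders chosen for vertices of color $i$, let $h_i$ be the number without an idle port of color $i$. Distinct half-ladders have no common port, so

$$2(d_i-a_i)\ \ge\ 2\chi_i(U)-h_i+2\sum_{j:\varphi(j)=i}h_j .$$

Put $g_i=\lfloor h_i/2\rfloor$. Dividing by 2, and using integrality and $h_j\ge2g_j$, we obtain

$$d_i-a_i\ \ge\ \chi_i(U)-g_i+2\sum_{j:\varphi(j)=i}g_j,$$

which is (3). □

### 4.3 Complexity of the auxiliary problem

Maximizing $|a|$ over $\mathcal C$ is the auxiliary problem with all dual values equal to 1 and nonbinding demands. It is APX-hard when the number of pairs is unbounded (Garg, Vazirani and Yannakakis [12]). Two pairs turn out to be enough.

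**Proposition 3** *Finding a routing that maximizes $|a|$ is APX-hard for symmetrical traffic with two pairs.*

**Proof.** Minimum vertex cover is APX-hard on cubic graphs [13]. Let $\Gamma$ be cubic with $n$ vertices, all of color 1, and let $\varphi$ exchange colors 1 and 2. Then $|d|=18|E(\Gamma)|=27n$. Let $c\ge n/2$ be the minimum size of a cover.

Since $|Lg|\ge0$, Proposition 2 gives $\max|a|=27n-c\le 54c$. It also turns any routing of $a$ into a cover of size at most $27n-|a|$. This is an L-reduction. □

## 5 Characterization of the shapes

Let $D$ be an admissible set. It has finitely many minimal elements by Dickson's lemma. List them as $x^1,\dots,x^N$, with a repetition if needed so that $N\ge2$. Let $b$ be an integer larger than all their components.

For each $\nu$, create a group $V_\nu$ with $b-x^\nu_i$ vertices of color $i$, for $i=1,\dots,k$. Let $V$ be the union of the groups. Let $\Gamma_D$ be the graph on $V$ in which two vertices are adjacent when they lie in different groups.

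Each of the two networks below has a vector $d$ counting its cells. We put $\bar\kappa=d-\chi(V)+b\mathbf 1$, so that

$$d-\chi(V\setminus V_\nu)=\bar\kappa-x^\nu .\tag{4}$$

To *cap* a network, we replace each source $s_i$ by a new source joined only to $s_i$, by $\bar\kappa_i$ parallel links. No path can use the new node for transit. Capping thus replaces $\mathcal C$ by $\{a\in\mathcal C:a\le\bar\kappa\}$.

### 5.1 Symmetrical traffic

**Proposition 4** *Let $D\subseteq\mathbb N^k$ be admissible. Suppose that, for some map $\varphi$ without fixed points,*

$$x\in D,\ x_i>0\quad\Longrightarrow\quad x-e_i+2e_{\varphi(i)}\in D.\tag{5}$$

*Then $D$ is the shape of a network with symmetrical traffic.*

**Proof.** We first show that

$$x'\in D,\quad g,x\in\mathbb N^k,\quad x\ge x'+Lg\quad\Longrightarrow\quad x\in D.\tag{6}$$

We use induction on $|g|$. If some $i$ has $g_i>0$ and $x'_i>0$, replace $x'$ by $x'+Le_i\in D$ and $g$ by $g-e_i$. Otherwise $x\ge x'$: when $g_i>0$ we have $x'_i=0\le x_i$, and when $g_i=0$ we have $(Lg)_i\ge0$. This proves (6).

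Now cap the network $G(\Gamma_D)$. Each set $V\setminus V_\nu$ is a vertex cover, so each $\bar\kappa-x^\nu$ is a configuration by (4) and Proposition 2(a).

Conversely, let $a$ be a configuration. Every vertex cover of $\Gamma_D$ contains some $V\setminus V_\nu$. By (3) and (4), $\bar\kappa-a\ge x^\nu+Lg$ for some $\nu$ and $g$. Since $\bar\kappa-a\ge0$, (6) gives $\bar\kappa-a\in D$.

The maximal configurations are therefore exactly the vectors $\bar\kappa-x^\nu$. Admissibility gives $\kappa=\bar\kappa$, so the shape is $D$. □

For two pairs, conditions (2) and (5) coincide. This yields our main result.

**Proposition 5** *Let $\alpha_1,\beta_1,\dots,\alpha_p,\beta_p$ be positive integers. There is a network with symmetrical traffic and two pairs whose maximal configurations $a^0,\dots,a^p$ satisfy*

$$a^h-a^{h-1}=(\alpha_h,-\beta_h),\qquad h=1,\dots,p,$$

*if and only if every $\alpha_h$ and every $\beta_h$ belongs to $\{1,2\}$.*

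**Proof.** Suppose that the network exists. By Proposition 1, some configuration dominates $a^{h-1}+(1,-2)$. Any configuration whose first component exceeds $a_1^{h-1}$ has second component at most $a_2^h$. Hence $\beta_h\le2$, and $\alpha_h\le2$ by symmetry.

Conversely, let $D$ be the upward closure of the vectors

$$x^h=(\alpha_{h+1}+\dots+\alpha_p,\ \beta_1+\dots+\beta_h),\qquad h=0,\dots,p.$$

This set is admissible. Let $x\ge x^h$ with $x_1>0$. If $x_1>x^h_1$, then $x+(-1,2)\ge x^h$. Otherwise $h<p$, and $x+(-1,2)\ge x^{h+1}$ because $\beta_{h+1}\le2$. The other exchange is symmetric, so Proposition 4 applies. □

### 5.2 Asymmetrical traffic

**Proposition 6** *For every $k\ge2$, every admissible set $D\subseteq\mathbb N^k$ is the shape of an acyclic directed network.*

**Proof.** Let $\Gamma$ be obtained from $\Gamma_D$ by deleting the edges between vertices of the same color. It has no isolated vertex, since each group contains every color. Create an arc $p_fq_f$ for each edge $f$ of $\Gamma$.

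Let $u$ be a vertex of color $i$ with incident edges $f_1,\dots,f_n$. For each $h$, create a cell $(\sigma^h,\tau^h)$ with the arcs

$$s_i\sigma^h,\qquad \sigma^hp_{f_h},\qquad q_{f_h}\tau^h,\qquad \tau^ht_i .$$

Add the arcs $\sigma^{h+1}\tau^h$ for $h<n$. The network is acyclic. Let $d_i$ again count the cells of color $i$.

Adjacent vertices of $\Gamma$ have different colors. A path of pair $i$ through $\sigma^h$ therefore either reaches $\tau^h$ through $p_{f_h}q_{f_h}$ or goes directly to $\tau^{h-1}$. The cells of $u$ can always carry $n-1$ paths of the second kind. They carry $n$ paths only if all are of the first kind, as one sees by starting from $\sigma^1$. The vertices for which this happens thus form an independent set $I$, and every independent set is possible.

The configurations are consequently the vectors of $\mathbb N^k$ dominated by some

$$d-\chi(V\setminus I)=\bar\kappa-b\mathbf 1+\chi(I).$$

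Taking $I=V_\nu$ gives $\bar\kappa-x^\nu$. An independent set with two different colors lies in a single group, and so gives nothing more.

Now cap the network. If $I$ has only color $i$, the configurations it provides are dominated by $\bar\kappa-b\mathbf 1+be_i$. This vector is at most $\bar\kappa-x^\nu$ for any $\nu$ with $x_i^\nu=0$. The maximal configurations are therefore the vectors $\bar\kappa-x^\nu$, and the shape is $D$. □

### 5.3 Discussion

For $k\ge3$, Example 1 shows that condition (5) is not necessary. Condition (2) is not sufficient either, already for three pairs.

**Proposition 7** *The admissible set $D$ with minimal elements $(1,1,1)$, $(0,3,3)$, $(3,0,3)$ and $(3,3,0)$ satisfies (2), but it is not the shape of a network with symmetrical traffic.*

**Proof.** An exchange (2) at $i$ gives a vector at least $\mathbf 1$ if $x_i\ge2$. If $x_i=1$, the other components are positive and become at least 3. So (2) holds.

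Suppose that $D$ is a shape. The minimal elements of a shape are at most $\kappa$, so $\kappa\ge3\cdot\mathbf 1$. Take a routing of $\kappa-\mathbf 1$, with link sets $H_1,H_2,H_3$.

On a residual path for pair 1, consider the first and the last link in $H_2\cup H_3$. Suppose that there is none, or that both lie in the same $H_j$. The proof of Proposition 1 then gives a vector of $D$ with one component 0 and another equal to 1, which is impossible.

One of the two links therefore lies in $H_3$. After exchanging the names $s_1$ and $t_1$ if needed, we obtain a path $A$ from a node of $H_3$ to $t_1$ that is residual for pair 1 and avoids $H_2$. In the same way, we obtain a path $B$ from a node of $H_3$ to $t_2$ that is residual for pair 2 and avoids $H_1$.

Discard the paths of pair 3. Since $H_3$ is connected, we may assume that $A$ and $B$ start at the same node $v$. By shortening them, we may also assume that they share no other node. Push one unit of flow along $A$ for pair 1, and one along $B$ for pair 2. The link sets $H_1\cup A$ and $H_2\cup B$ are disjoint. Decomposing the two flows gives a routing of $(\kappa_1-1,\kappa_2-1,0)$ and, link-disjoint from it, a walk $S$ from $t_1$ to $t_2$ through $v$.

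In this new routing, follow a residual path for pair 1 from $s_1$. If it meets a link of $S$ or of a path $Q$ of pair 2, stop at the first such link and continue to $t_1$ inside $S$ or $Q\cup S$. Pair 1 gains a path and pair 2 loses at most one. Hence $(0,2,\kappa_3)\in D$, a contradiction. □

## 6 Comparison of the upper bounds

The lower bounds in Sections 6.1 and 6.2 use the following variant of the planar example of [12].

Let $r$ divide $k$, and place $2k$ terminals at equally spaced positions $0,\dots,2k-1$ on a circle. For $0\le j<k/r$ and $0\le h<r$, create a pair of *class* $j$ with ends at positions $jr+h$ and $k+jr+r-1-h$. The two ends are at least $k-r+1$ steps apart in both directions. Pairs of the same class are nested, while pairs of different classes alternate.

Join the ends of each pair by some curves inside the disc, in general position, so that curves of the same class have disjoint interiors. Replace each crossing by two nodes of degree 3 and a link between them, used by both curves in the same direction. The resulting *disc network* is planar, and the curves of any one class are link-disjoint paths.

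### 6.1 Asymmetrical traffic

**Proposition 8** *For both types of traffic,*

$$z_{\rm RL}\le\Big(1+\frac{k-1}{W}\Big)z^*.\tag{7}$$

*For every $k$ and $W$, this factor is the supremum of $z_{\rm RL}/z_{\rm IRC}$ over directed networks.*

**Proof.** The upper bound comes from the usual rounding of a basic solution. Fix an optimal $y$ in (1), and minimize $\sum w_a$ subject to $\sum w_aa\ge y$ and $w\ge0$. A basic optimal solution has at most $k$ positive weights, of sum at most $W$. Rounding them up gives at most $W+k-1$ wavelengths. After deleting surplus paths, they carry $\lceil y\rceil\le T$. Keeping the $W$ most loaded ones proves (7).

For the lower bound, take the disc network with $r=1$, directed along the curves. Give pair 1 one curve, and every other pair $N\ge k$ curves. No path can use a terminal for transit. By planarity, two paths of different pairs meet at a node of degree 3, and hence share an arc. The maximal configurations are thus $e_1,Ne_2,\dots,Ne_k$.

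For $T=(W,1,\dots,1)$, we get $z_{\rm IRC}=W$ and $z_{\rm RL}\ge W+k-1-(k-1)/N$. Let $N$ tend to infinity. □

### 6.2 Symmetrical traffic with many pairs

We need a linkage lemma for pairs of high local connectivity. Such conditions are studied in [10]. The proof below follows the minimal cut and contraction method used by Lau [14] for packing Steiner forests.

**Lemma 1** *Consider $q$ requests in an undirected network, with repetitions allowed. If the two ends of each request are joined by $4q$ link-disjoint paths, then all the requests can be routed on link-disjoint paths.*

**Proof.** We use induction on $q$. Let $\delta(U)$ be the number of links leaving a node set $U$, and let $\delta(A,B)$ be the number of links between $A$ and $B$.

Choose an inclusionwise minimal set $U$ that contains an end $v$ of some request and has $\delta(U)<4q$. Such a set exists, since the whole node set has both properties. No request is separated by $U$. Contract $U$ and route the requests outside it by induction.

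Let $X$ be the multiset formed by the ends of the requests inside $U$ and the inner ends of the used links leaving $U$. Then $|X|\le2q$. It suffices to join all elements of $X$ to $v$ by link-disjoint paths inside $U$. By Menger's theorem, we need $\delta(A,B)\ge|X\cap A|$ for every partition of $U$ into nonempty sets $A$ and $B$ with $v\in B$.

By minimality, $\delta(B)\ge4q>\delta(U)$. Hence $\delta(A,B)$ exceeds the number of links from $A$ to the outside of $U$. This settles the case where $A$ contains no end of a request. Otherwise $\delta(A)\ge4q$ as well, and $2\delta(A,B)=\delta(A)+\delta(B)-\delta(U)>4q$. □

**Proposition 9** *With symmetrical traffic,*

$$z_{\rm RL}\le10\,\big\lceil\sqrt{k/W}\,\big\rceil\,z^*.$$

*Conversely, for all $k$ and $W$, some planar instance has $z_{\rm RL}/z_{\rm IRC}\ge\frac16\lfloor\sqrt{k/W}\rfloor$.*

**Proof.** We first recall the standard argument for $z_{\rm IRC}\le2z^*$. Let $u\le T$ be the traffic accepted by an optimal integer solution, and let $(w,y)$ attain $z_{\rm IRC}$. For a column $a\le T$, we have $\min\{a_i,T_i-u_i\}\ge a_i(1-u_i/T_i)$. Therefore

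$$\sum_a w_a\sum_i\min\{a_i,T_i-u_i\}\ \ge\ \sum_i y_i\Big(1-\frac{u_i}{T_i}\Big)\ \ge\ z_{\rm IRC}-z^*.$$

Some configuration thus carries at least $(z_{\rm IRC}-z^*)/W$ rejected connections. It could replace the least loaded wavelength, so this number is at most $z^*/W$.

Now let $b=\lceil\sqrt{k/W}\rceil$ and let $(w,y)$ attain $z_{\rm RL}$. Call pair $i$ *wide* if $\kappa_i\ge4bT_i$, and *narrow* otherwise.

For a narrow pair, every configuration satisfies $\min\{a_i,T_i\}\ge a_i/(4b)$. Truncating each column at $T$ gives

$$\sum_{i\text{ narrow}}y_i\le4b\,z_{\rm IRC}\le8b\,z^*.$$

Sort the wide pairs by nonincreasing demand. Cut the list into blocks $B_1,\dots,B_p$ of $b$ pairs, the last one possibly shorter. The whole demand of a wide pair fits on one wavelength, so the total demand of $B_1$ is at most $bz^*$.

For $l<p$, let $\theta_l$ be the smallest demand in $B_l$. By Lemma 1 with $q=b\theta_l$, one wavelength can carry $\theta_l$ connections of each pair of $B_l$. Its load $b\theta_l$ is at least the total demand of $B_{l+1}$. These $p-1\le k/b\le bW$ configurations serve disjoint sets of pairs. Keeping the best $W$ of them shows that the total demand of $B_2,\dots,B_p$ is at most $bz^*$. Adding the three estimates gives $z_{\rm RL}\le10bz^*$.

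For the converse, let $r=\lfloor\sqrt{k/W}\rfloor$. We may assume that $r\ge2$. We may also assume that $k=Wr^2$, since pairs of isolated nodes can be added afterwards. Take the undirected disc network with $r$ curves per pair, and $T=\mathbf 1$. Giving weight $1/r$ to each of the $Wr$ classes shows that $z_{\rm RL}=Wr^2$. It remains to prove that every configuration $a\le\mathbf 1$ has $|a|\le6r$.

Cut a routing of $a$ into segments at the terminals. Their interiors are disjoint, so the chords joining their ends do not cross. Extend these chords to a triangulation of the $2k$-gon, and take a triangle containing the center. Its corners divide the circle into three arcs of at most $k$ steps.

At most $3r$ paths contain a corner, since each terminal has degree $r$. Any other path has both ends inside one arc. These ends are at least $k-r+1$ steps apart, so one of them is among the first $r$ terminals of that arc. Each terminal is the end of at most one path, which leaves at most $3r$ such paths. Hence $z_{\rm IRC}\le6rW$. □

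### 6.3 Symmetrical traffic with two pairs

The translation in Proposition 5 can be much larger than the staircase, so one might hope that the lack of convexity is negligible. The linear size of the ladder network rules this out.

**Proposition 10** *With two pairs, $z_{\rm RL}-z^*\le m$ always holds. There are a constant $\gamma>0$ and arbitrarily large networks with symmetrical traffic and two pairs on which, for every $W\ge2$, some traffic gives*

$$z_{\rm IRC}-z^*\ge\gamma m.$$

*For $W=1$, some traffic on the same networks gives $z_{\rm RL}-z_{\rm IRC}\ge\gamma m$.*

**Proof.** The first claim follows from (7) and $z^*\le Wm$.

We use the expanders of Gabber and Galil [15]. There is a constant $0<\varepsilon\le1/2$ with the following property. For every square $n$, some bipartite graph $\Gamma$ with sides $V_1,V_2$ of size $n$ and at most $5n$ edges satisfies

$$|N(A)|\ge|A|+\varepsilon\min\{|A|,n-|A|\},\qquad A\subseteq V_1,$$

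where $N(A)$ is the set of neighbors of $A$. This graph has no isolated vertex.

Take $n$ even, give color $i$ to $V_i$, and let $\varphi$ exchange the two colors. Then $G(\Gamma)$ has $m=\Theta(n)$ links and $d=(M,M)$, where $M=9|E(\Gamma)|\ge9n$. Both $(M-n,M)$ and $(M,M-n)$ are configurations by Proposition 2(a).

Let $a$ be any configuration, and put $x=d-a$. By Proposition 2(b), $x=\chi(U)+Lg+f$ for a vertex cover $U$ and some $g,f\in\mathbb N^2$. The neighbors of $V_1\setminus U$ lie in $U$, so

$$\varepsilon\min\{\chi_1(U),\,n-\chi_1(U)\}\le|U|-n.$$

Moreover, $x_1$ differs from $\chi_1(U)$ by at most $2|g|+|f|$, and $|x|-n=(|U|-n)+|g|+|f|$. Hence

$$\operatorname{dist}(x_1,\{0,n\})\le(|x|-n)/\varepsilon.\tag{8}$$

Take the traffic

$$T=\tfrac12(M-n,M)+\big(W-\tfrac12\big)(M,M-n).$$

Then $z_{\rm RL}=|T|=W(2M-n)$. If $W\ge2$, both columns are at most $T$, so $z_{\rm IRC}=|T|$. If $W=1$, then $z_{\rm IRC}=z^*$, since no combination of columns $a\le T$ is better than the best one. In both cases it suffices to bound $\ell=|T|-z^*$ from below.

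Let $a^1,\dots,a^W$ be an optimal solution, with $\sum_\omega a^\omega\le T$, and put $x^\omega=d-a^\omega$. Then

$$\sum_\omega(|x^\omega|-n)=\ell,\qquad \frac n2\le\sum_\omega x_1^\omega\le\frac n2+\ell .$$

By (8), the last sum is within $\ell/\varepsilon$ of a multiple of $n$. Thus $n/2\le\ell+\ell/\varepsilon$, and $\ell=\Omega(m)$ uniformly in $W$. □

## 7 Conclusions

Up to a translation, the maximal routing configurations of a directed network are arbitrary. With symmetrical traffic and two pairs, their only law is that one connection can be gained at the cost of two. Symmetry lowers the largest benefit of the cardinality constraints from order $1+k/W$ to order $1+\sqrt{k/W}$. It does not prevent a gap proportional to the size of the network, so it cannot by itself explain the absence of gaps observed in [3].

Three questions remain open. We have no characterization for three or more symmetrical pairs, and Section 5.3 shows that neither (2) nor (5) provides one. Our directed constructions use one-way links, so they do not cover asymmetrical traffic on networks whose fibers come in opposite pairs. Finally, our terminals have large degree, and we do not know the smallest translation needed for a given staircase.
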